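# Sharp Bounds on the Distance to Granger Noncausality for Stationary Gaussian Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed information rate is commonly interpreted as the relative entropy rate from a process to the nearest process without the causal link. This paper shows that the interpretation fails for stationary Gaussian sequences, and quantifies the failure. The distance equals the causally conditioned directed information rate exactly when the cross-spectrum of two prediction residuals is minimum phase. Otherwise it is strictly larger. We compute it in closed form for every bivariate first-order autoregression, where it can be arbitrarily large while the information rate is arbitrarily small. For spectra with condition number $\kappa$, the largest ratio of distance to rate, over all dimensions, lies between $\frac14\log\kappa$ and $\frac14\log\kappa+3$. The distance is also the optimal false-alarm exponent for detecting the link, so thresholding a directed information estimate is suboptimal.

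**Keywords:** Directed Information, Granger Causality, Relative Entropy, Error Exponents

## 1. INTRODUCTION

Directed information (DI) quantifies how much the past of one signal helps to predict another. It was defined by Massey (1990) and extended to causal conditioning by Kramer (1998). It is now a standard tool for network inference (Quinn et al., 2015). See Tsur et al. (2026) for a survey.

For Gaussian sequences, the DI rate is half of the Granger causality measure (Geweke, 1982; Barnett et al., 2009). Zheng and Lamperski (2025) studied stationary Gaussian sequences with positive rational spectra. They expressed the causally conditioned rate through two optimal predictors, and estimated it from $N$ samples with error $O(N^{-1/2}\log N)$.

One reason to estimate this rate is that it is understood as a distance from noncausality. This view goes back to Gouriéroux et al. (1987). Oizumi et al. (2016) obtain conditional transfer entropy as the least relative entropy to a model with the link removed. Permuter et al. (2011) identify DI with an error exponent. Barnett and Bossomaier (2012) and Kontoyiannis and Skoularidou (2016) identify its plug-in estimate with a log-likelihood ratio.

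Behind these identities is a comparison model in which the target is generated by its reduced predictor, while all other signals keep their original dynamics. For real-valued signals, that model can be unstable. This raises a question which, to our knowledge, has not been asked: how far is a stationary Gaussian sequence from the *stationary Gaussian* sequences with zero DI rate?

The main contribution is an exact criterion for this distance to equal the DI rate, together with a sharp, dimension-free bound on their ratio. We also give closed forms for first-order models, and a test whose error exponent is the distance. For a scalar target without conditioning, we determine the distance up to an absolute constant for every spectrum.

Section 2 defines the problem and Section 3 states the results. Sections 4–6 contain the proofs. Section 7 gives a numerical example and Section 8 concludes.

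## 2. Problem Setup

### 2.1 Notation

The open unit disc, its closure, and the unit circle are $\mathbb D$, $\bar{\mathbb D}$, and $\mathbb T$. Integrals without limits are over $\mathbb T$ with normalized arc length. The conjugate transpose is $X^\star$. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_F$. For functions, $\|X\|_{L_2}^2=\int\|X\|_F^2$ and $\|X\|_{L_\infty}=\operatorname{ess\,sup}_{\mathbb T}\|X\|_2$. Random variables are bold, and $\mathbf w[0:N]$ stacks $\mathbf w[0],\dots,\mathbf w[N-1]$.

Filters are written in the delay variable $\zeta$. A matrix function is *stable* if it is real rational with no poles in $\bar{\mathbb D}$. A square stable matrix is a *unit* if its determinant has no zeros in $\bar{\mathbb D}$. We write $H^2$ for the matrix-valued Hardy space with real Taylor coefficients.

### 2.2 Information Rates

Let $\mathbf w=(\mathbf y,\mathbf z,\mathbf x)$, in this order, be a real, zero-mean, stationary sequence with power spectral density (PSD) $\Phi$. Set $\mathbf v=(\mathbf y,\mathbf z)$. The dimensions of $\mathbf w$ and $\mathbf y$ are $n_W$ and $n_Y$, and $\mathbf z$ may be absent. We use the assumptions of Zheng and Lamperski (2025).

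**Assumption 1.** $c_{\min}I\preceq\Phi\preceq c_{\max}I$ on $\mathbb T$ for some positive constants.

**Assumption 2.** The entries of $\Phi$ are rational functions.

**Assumption 3.** The sequence $\mathbf w$ is jointly Gaussian.

Set $\kappa=c_{\max}/c_{\min}$. Let $\Sigma_{yy}$ and $\Gamma_{yy}$ be the error covariances for predicting $\mathbf y[k]$ from the strict past of $\mathbf w$ and of $\mathbf v$, respectively. By Theorem 1 of Zheng and Lamperski (2025), the causally conditioned DI rate is

$$
I^\infty=I^\infty(\mathbf x\to\mathbf y\|\mathbf z)=\frac12\log\frac{\det\Gamma_{yy}}{\det\Sigma_{yy}}.
$$

The relative entropy rate between Gaussian sequences with PSDs $\Phi$ and $\Psi$ is (Pinsker, 1964)

$$
d(\Phi\|\Psi)=\frac12\int\left(\operatorname{Tr}(\Psi^{-1}\Phi)-n_W-\log\det(\Psi^{-1}\Phi)\right).
$$

### 2.3 Problem

Let $\mathcal P$ be the set of PSDs satisfying Assumptions 1 and 2, each with its own constants. Let $\mathcal P_0\subset\mathcal P$ consist of those with zero DI rate. The problem is to determine the *distance to noncausality*

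$$
D^\infty=D^\infty(\Phi)=\inf_{\Psi\in\mathcal P_0}d(\Phi\|\Psi),
$$

and to compare it with $I^\infty$.

## 3. Distance Formulas and Bounds

### 3.1 Optimal Prediction

By spectral factorization (Kailath et al., 2000), there is a unit $A$ with $A\Phi A^\star=I$ on $\mathbb T$, unique up to a constant orthogonal left factor. We take $A(0)$ lower triangular with positive diagonal, and call $A$ the *whitening filter*. Let $\tilde A$ be the whitening filter of $\mathbf v$. With $E=\begin{bmatrix}I&0\end{bmatrix}^\top\in\mathbb R^{n_W\times n_Y}$, define

$$
W=\begin{bmatrix}\tilde A&0\\0&I\end{bmatrix}A^{-1},\qquad K=E^\top W,\qquad F=KE.
$$

The sequence $\mathbf e=A\mathbf w$ is standard white noise. The normalized errors in predicting $\mathbf y$ from the past of $\mathbf v$ and of $\mathbf w$ are $K\mathbf e$ and $E^\top\mathbf e$. So $F$ is the cross-spectrum of the two residuals whose covariances define $I^\infty$.

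### 3.2 When the Distance Equals the Information Rate

The next two theorems are proved in Section 4.

**Theorem 1.** *For every $\Phi\in\mathcal P$, we have $D^\infty\ge I^\infty$. Equality holds if and only if $\det F$ has no zeros in $\mathbb D$. The infimum defining $D^\infty$ is attained if and only if $\det F$ has no zeros in $\bar{\mathbb D}$.*

**Remark 1.** Without $\mathbf z$, essentially the same minimum-phase condition appears in Geweke (1982), where it ensures that his spectral measure integrates to his time-domain measure. Jensen's formula gives $\sum_i\log(1/|\zeta_i|)\le I^\infty$ over the zeros of $\det F$ in $\mathbb D$. This is the familiar information cost of stabilization (Elia, 2004).

For the closed forms, let $\mathbf x$ and $\mathbf y$ be scalar, with $\mathbf z$ absent. Let $\mathbf n_1,\mathbf n_2$ be independent standard white sequences, and set $b_\lambda(\zeta)=(\lambda-\zeta)/(1-\lambda\zeta)$. The first model is a noisy all-pass channel, with $\mu>0$ and $-1<\lambda<1$:

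$$
\mathbf x=\mathbf n_2,\qquad \mathbf y=\frac{\mathbf n_1+\sqrt\mu\,b_\lambda\mathbf x}{\sqrt{1+\mu}}. \tag{1}
$$

The second is a stable VAR(1) model with $\beta\neq0$:

$$
\begin{aligned}
\mathbf y[k]&=c_1\mathbf y[k-1]+\beta\mathbf x[k-1]+\mathbf n_1[k],\\
\mathbf x[k]&=a\mathbf x[k-1]+c_2\mathbf y[k]+c_3\mathbf y[k-1]+\mathbf n_2[k].
\end{aligned}\tag{2}
$$

After rescaling $\mathbf x$ and $\mathbf y$, every bivariate VAR(1) model in $\mathcal P\setminus\mathcal P_0$ has this form. For (2), let $\gamma$ be the larger root of $(\gamma-1)(\gamma-a^2)=\beta^2\gamma$, and set $\lambda=a/\gamma$ and $\mu=(\gamma-1)^2/\beta^2$.

**Theorem 2.** *In both models, $I^\infty=\frac12\log\frac{1+\mu}{1+\mu\lambda^2}$. If $\mu|\lambda|\le1$, then $D^\infty=I^\infty$. Otherwise,*

$$
D^\infty=\frac12\log\frac1{|\lambda|}+\frac12\,\frac{1-|\lambda|}{1+|\lambda|}\log(\mu|\lambda|)>I^\infty. \tag{3}
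$$

*In model (2), $I^\infty=\frac12\log\gamma$, and $\mu|\lambda|>1$ exactly when $|a|>1$.*

**Remark 2.** Every pair $(a,\beta)$ with $\beta\ne0$ occurs in a stable model: take $c_1=-a$, $c_2=0$, and $c_3=-a^2/\beta$. If $|a|>1$ and $\beta\to0$, then

$$
I^\infty\to\log|a|,\qquad D^\infty=\frac{|a|-1}{|a|+1}\log\frac1{|\beta|}+O(1).
$$

So the distance can be arbitrarily large while the rate is arbitrarily small.

### 3.3 General Bounds

The following theorem is the main result. It and Theorem 4 are proved in Section 5. Let $s_1,\dots,s_{n_Y}\in(0,1]$ be the square roots of the eigenvalues of $\Gamma_{yy}^{-1}\Sigma_{yy}$, so that $I^\infty=\sum_i\log(1/s_i)$.

**Theorem 3.** *For every $\Phi\in\mathcal P$,*

$$
D^\infty\le 3I^\infty+\frac{\log\kappa}{2}\sum_{i=1}^{n_Y}\frac{1-s_i}{1+s_i}\le\left(3+\frac14\log\kappa\right)I^\infty .
$$

*Conversely, for each $\kappa>1$, the supremum of $D^\infty/I^\infty$ over bivariate PSDs with $c_{\max}/c_{\min}\le\kappa$ and $I^\infty>0$ is at least $\frac14\log\kappa$.*

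To describe individual spectra, set $\iota(\zeta)=-\frac12\log\det\left(K(\zeta)K(\zeta)^\star\right)$. Lemma 1 below shows that $\iota$ is bounded and nonnegative on $\mathbb D$, with $\iota(0)=I^\infty$. Define

$$
\Lambda=\inf\{h(0):\ h\text{ is harmonic and }h\ge\iota\text{ on }\mathbb D\}.
$$

This is a linear program. It asks for the least mass of a positive measure on $\mathbb T$ whose Poisson integral dominates $\iota$.

**Theorem 4.** *There is an absolute constant $c_0$ such that $D^\infty\le c_0n_Y\Lambda$ for every $\Phi\in\mathcal P$. If $\mathbf z$ is absent, then also $D^\infty\ge\Lambda$.*

### 3.4 Testing for Causality

The last theorem gives $D^\infty$ an operational meaning. It is proved in Section 6.

**Theorem 5.**

*(a) There is a statistic $\tilde{\mathbf D}$, depending only on $\mathbf w[0:N]$, which converges in probability to $D^\infty(\Phi)$ under every $\Phi\in\mathcal P$. For each $\Psi\in\mathcal P_0$, all $N\ge N_0(\Psi)$, and all $r>0$, it satisfies*

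$$\mathbb P_\Psi(\tilde{\mathbf D}\ge r)\le e^{-Nr}.$$

*(b) Let $\mathcal A_N$ be events determined by $\mathbf w[0:N]$ such that $\limsup_N\frac1N\log\mathbb P_\Psi(\mathcal A_N)\le-r$ for each $\Psi\in\mathcal P_0$. Then $\mathbb P_\Phi(\mathcal A_N)\to0$ whenever $D^\infty(\Phi)<r$.*

**Remark 3.** Let $\tilde{\mathbf I}$ be any consistent estimator of $I^\infty$, such as that of Zheng and Lamperski (2025). Consider the test $\{\tilde{\mathbf I}\ge\theta\}$. Model (1) with $\lambda=0$, padded with independent white coordinates, has constant $F$, and so realizes every positive value of $D^\infty=I^\infty$. By (b), false-alarm exponent $r$ therefore requires $\theta\ge r$. The test then misses every $\Phi$ with $I^\infty<r<D^\infty$, with probability tending to one. The test $\{\tilde{\mathbf D}\ge r\}$ detects all of them.

## 4. Proofs of Theorems 1 and 2

We first parametrize $\mathcal P_0$ and relate $D^\infty$ to the right inverses of $K$.

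### 4.1 Preliminary Results

**Lemma 1.** *We have $KK^\star=I$ on $\mathbb T$, $\|K\|_2\le1$ on $\bar{\mathbb D}$, and $K(0)=\begin{bmatrix}F(0)&0\end{bmatrix}$. The singular values of $F(0)$ are the $s_i$, and $\det F(0)=e^{-I^\infty}$. The stable matrix $U=W^{-1}E$ satisfies $KU=I$ and $\|U\|_{L_\infty}\le\sqrt\kappa$.*

*Proof:* The leading block of $WW^\star$ is $\tilde A\Phi_{vv}\tilde A^\star=I$. This gives the first claim, and the maximum principle gives the second.

The matrix $W(0)$ is lower triangular, with $F(0)=\tilde A_{yy}(0)A_{yy}(0)^{-1}$. The matrices $\tilde A_{yy}(0)^{-1}$ and $A_{yy}(0)^{-1}$ are the Cholesky factors of $\Gamma_{yy}$ and $\Sigma_{yy}$. So $F(0)F(0)^\top$ is similar to $\Gamma_{yy}^{-1}\Sigma_{yy}$.

Finally, $\|U\|_2\le\|A\|_2\|\tilde A^{-1}\|_2\le c_{\min}^{-1/2}c_{\max}^{1/2}$ on $\mathbb T$. ∎

Call a stable $n_W\times n_W$ matrix $B$ *restricted* if $B_{yx}\equiv0$ and $B_{yz}(0)=0$.

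**Lemma 2.** *The whitening filter of each $\Psi\in\mathcal P_0$ is restricted. If $B$ is a restricted unit, then $\Psi=(B^\star B)^{-1}\in\mathcal P_0$, and with $T=BA^{-1}$,*

$$
d(\Phi\|\Psi)=\mathcal J(T):=\tfrac12\left(\|T\|_{L_2}^2-n_W\right)-\log|\det T(0)|.
$$

*Proof:* The matrix $\Gamma_{yy}-\Sigma_{yy}$ is the covariance of the difference between the two predictors of $\mathbf y[k]$. So the rate vanishes exactly when these predictors coincide. In that case, the first block row of the whitening filter does not involve $\mathbf x$, since a positive PSD makes filter coefficients unique.

Conversely, let $B$ be a restricted unit and let $\mathbf w$ have PSD $(B^\star B)^{-1}$. Then $B\mathbf w$ is white and has the same past as $\mathbf w$. The vector $B_{yy}(0)^{-1}E^\top(B\mathbf w)[k]$ is therefore orthogonal to the strict past of $\mathbf w$. It equals $\mathbf y[k]$ minus a linear function of the strict past of $\mathbf v$, so both predictors equal that function.

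The formula follows from $\Phi=(A^\star A)^{-1}$ and the mean value property of $\log|\det T|$. ∎

**Lemma 3.** *The following bound holds, with equality when $\mathbf z$ is absent:*

$$
D^\infty\le\inf\left\{\frac12\int\log\det(C^\star C):\ C\text{ stable},\ KC=I\right\}.
$$

*Proof:* Let $T$ be invertible, with first $n_Y$ rows $T_1$ and remaining rows $T_2$. The Schur complement formula for $TT^\star$ gives

$$
\det\left((T^{-1}E)^\star T^{-1}E\right)=\frac{\det(T_2T_2^\star)}{|\det T|^2}. \tag{4}
$$

Suppose that $KC=I$, and let $Z$ be the last $n_W-n_Y$ rows of $W$. Replacing $Z$ by $Z-ZCK$ leaves $W$ a unit. By spectral factorization, there is a unit $S$ such that $T_2=S(Z-ZCK)$ satisfies $T_2T_2^\star=I$ on $\mathbb T$. Set $T_1=K$. Then $TA$ is a restricted unit, $TC=E$, and $\|T\|_{L_2}^2=n_W$. By Lemma 2 and (4),

$$
D^\infty\le\mathcal J(T)=-\int\log|\det T|=\frac12\int\log\det(C^\star C).
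$$

Now let $\mathbf z$ be absent, and let $T=BA^{-1}$ for a restricted unit $B$. Since $B$ is block triangular, $M=B_{yy}\tilde A^{-1}$ is a unit and $T_1=MK$. So $C=T^{-1}EM$ is stable, with $KC=I$. Apply $\operatorname{Tr}(X-I)\ge\log\det X$ to $T_1T_1^\star=MM^\star$ and to $T_2T_2^\star$. With (4), this gives

$$
\mathcal J(T)\ge\frac12\int\log\frac{|\det M|^2\det(T_2T_2^\star)}{|\det T|^2}=\frac12\int\log\det(C^\star C).\qquad∎
$$

### 4.2 Proof of Theorem 1

Let $\mathcal T$ be the convex set of matrices $BA^{-1}$, where $B$ is restricted and $B(0)$ is lower triangular with positive diagonal. By Lemma 2, $D^\infty$ is the infimum of $\mathcal J$ over the units in $\mathcal T$.

Let $T_0$ have first block row $K$ and second block row $\begin{bmatrix}0&I\end{bmatrix}$, and set $B_0=T_0A$. Then $T_0\in\mathcal T$, $\|T_0\|_{L_2}^2=n_W$, and $\det T_0=\det F$.

Entry $i$ of $(B_0\mathbf w)[k]$ is the normalized residual from a regression of $\mathbf w_i[k]$. The regressors are the earlier entries of $\mathbf w[k]$, together with the strict past of $\mathbf v$ if $i\le n_Y$, or of $\mathbf w$ if $i>n_Y$.

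For $T=BA^{-1}\in\mathcal T$, set $\tau_i=B(0)_{ii}/B_0(0)_{ii}$. Entry $i$ of $(B\mathbf w)[k]$ is $\tau_i$ times that residual, plus a linear function of the same regressors. Orthogonality gives $\int\operatorname{Tr}(TT_0^\star)=\sum_i\tau_i$. Also, $\det T(0)=e^{-I^\infty}\prod_i\tau_i$. Therefore

$$
\mathcal J(T)=I^\infty+\tfrac12\|T-T_0\|_{L_2}^2+\sum_i(\tau_i-1-\log\tau_i). \tag{5}
$$

In particular, $D^\infty\ge I^\infty$.

If $D^\infty=I^\infty$, then by (5) a sequence of units converges to $T_0$ in $H^2$, and hence locally uniformly in $\mathbb D$. Since $\det F(0)\ne0$, Hurwitz's theorem shows that $\det F$ has no zeros in $\mathbb D$.

Conversely, suppose that $\det F$ has no zeros in $\mathbb D$. Then $B_0(r\zeta)$ is a restricted unit for $0<r<1$, and converges uniformly to $B_0$ as $r\to1$. So $D^\infty\le\mathcal J(T_0)=I^\infty$.

If $T_0$ is a unit, it attains the infimum. No unit $T\ne T_0$ can attain it. Indeed, for small $\epsilon>0$, the matrix $T+\epsilon(T_0-T)$ is a unit, and it has smaller cost because (5) is convex. ∎

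### 4.3 Proof of Theorem 2

We first show that in both models, for a constant orthogonal matrix $Q$,

$$
K=(1+\mu)^{-1/2}\begin{bmatrix}1&\sqrt\mu\,b_\lambda\end{bmatrix}Q. \tag{6}
$$

In (1), the map from $\mathbf n=(\mathbf n_1,\mathbf n_2)$ to $\mathbf w$ is a unit, so $\mathbf n=Q\mathbf e$. Since $\mathbf y$ is standard white noise, (6) follows.

In (2), the first row of $A^{-1}$ is $\begin{bmatrix}1-a\zeta&\beta\zeta\end{bmatrix}/\det A$. We have $\gamma>\max\{1,a^2\}$, so $|\lambda|<1$. On $\mathbb T$, $|1-a\zeta|^2+\beta^2=\gamma|1-\lambda\zeta|^2$. Hence

$$
K=\frac{\begin{bmatrix}1-a\zeta&\beta\zeta\end{bmatrix}}{\sqrt\gamma\,(1-\lambda\zeta)}. \tag{7}
$$

Write this as $k_0+k_1b_\lambda$ with constant real rows. Both rows are nonzero, because the entries of $K$ are linearly independent. The identity $KK^\star=1$ forces $k_0k_1^\top=0$ and $\|k_0\|_2^2+\|k_1\|_2^2=1$. So (6) holds for some parameter. From $\|K(0)\|_2^2=1/\gamma$, that parameter is $(\gamma-1)/(1-\gamma\lambda^2)=\mu$.

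The formulas for $I^\infty$ now follow from $e^{-I^\infty}=\|K(0)\|_2$. Moreover, $F=KK(0)^\top/F(0)$ is a multiple of $1+\mu\lambda b_\lambda$. It has a zero in $\mathbb D$ exactly when $\mu|\lambda|>1$. By (7), in model (2) this means $|a|>1$. By Theorem 1, it remains only to prove the equality in (3).

The stable right inverses of (6) are given by

$$
QC=\frac1{\sqrt{1+\mu}}\begin{bmatrix}1+\sqrt\mu\,g\\(\sqrt\mu-g)/b_\lambda\end{bmatrix},\qquad g\text{ stable},\quad g(\lambda)=\sqrt\mu.
$$

They satisfy $C^\star C=1+|g|^2$ on $\mathbb T$. So Lemma 3 gives

$$
2D^\infty=\inf\left\{\int\log(1+|g|^2):\ g\text{ stable},\ g(\lambda)=\sqrt\mu\right\}. \tag{8}
$$

Replacing $\zeta$ by $-\zeta$ in (8), we may assume that $\lambda>0$. Set $\sigma=(1-\lambda)/(1+\lambda)$, and let $P_r=(1-r^2)/|1-r\zeta|^2$ be the Poisson kernel. On $\mathbb T$, define

$$
\theta=\sigma P_\lambda=\frac{(1-\lambda)^2}{|1-\lambda\zeta|^2},\qquad\text{so that}\qquad1-\theta=\frac{\lambda|1-\zeta|^2}{|1-\lambda\zeta|^2}.
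$$

Note that $\int\log(1-\theta)=\log\lambda$.

*Lower bound.* Concavity of the logarithm gives

$$
\begin{aligned}
\log(1+|g|^2)&\ge\theta\log\frac{|g|^2}{\theta}+(1-\theta)\log\frac1{1-\theta}\\
&=\sigma P_\lambda\log\left(\lambda\left|\frac{(1-\zeta)g}{1-\lambda}\right|^2\right)-\log(1-\theta).
\end{aligned}
$$

The first logarithm in the last line is subharmonic, and its value at $\lambda$ is $\log(\mu\lambda)$. Integrating gives $2D^\infty\ge\sigma\log(\mu\lambda)-\log\lambda$.

*Upper bound.* We use a singular inner factor, as in extremal problems for nonvanishing functions (Hummel et al., 1977). Set $t=\frac\sigma2\log(\mu\lambda)>0$. For $0<r<1$, let

$$
g_r(\zeta)=\sqrt\mu\,\frac{1-r\lambda}{1-r\zeta}\exp\left(t\frac{1+r\zeta}{1-r\zeta}-t\frac{1+r\lambda}{1-r\lambda}\right).
$$

This is a uniform limit on $\bar{\mathbb D}$ of real polynomials equal to $\sqrt\mu$ at $\lambda$, so it may be used in (8). On $\mathbb T$, we have $|g_r|^2=m_re^{2tP_r}/|1-r\zeta|^2$, where the constant $m_r$ tends to $(1-\lambda)^2/\lambda$ as $r\to1$. Since $e^{2tP_r}\ge1$ and $\int P_r=1$,

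$$
2D^\infty\le2t+\int\log\left(1+\frac{m_r}{|1-r\zeta|^2}\right).
$$

The bound $|1-r\zeta|^2\ge r|1-\zeta|^2$ permits dominated convergence. The integral tends to $-\int\log(1-\theta)=-\log\lambda$, which matches the lower bound. ∎

## 5. Proofs of Theorems 3 and 4

Both upper bounds come from inserting an explicit function into the following lemma.

### 5.1 Preliminary Results

On $\mathbb T$, let $\Pi=I-K^\star K$, which is an orthogonal projection. Choose a constant orthogonal matrix $O$ such that $G=FO$ is symmetric positive definite at $0$. Then $G(0)$ has eigenvalues $s_i$, and $\|G\|_2\le1$ on $\bar{\mathbb D}$. Using $1-s\le\log(1/s)$,

$$
\begin{aligned}
\|\Pi E\|_{L_2}^2&=n_Y-\|F\|_{L_2}^2\le\sum_i(1-s_i^2)\le2I^\infty,\\
\|I-G\|_{L_2}^2&\le2n_Y-2\operatorname{Tr}G(0)=2\sum_i(1-s_i)\le2I^\infty.
\end{aligned}\tag{9}
$$

**Lemma 4.** *Let $C\in H^2$ be $n_W\times n_Y$. Suppose that $\Delta=KC$ is an invertible contraction at every point of $\mathbb D$. Then*

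$$
D^\infty\le\tfrac12\|\Pi C\|_{L_2}^2-\log|\det\Delta(0)|.
$$

*Proof:* Choose real polynomial matrices $C_k\to C$ and $\Delta_k\to\Delta$ in $H^2$, with each $\Delta_k$ a unit. For $\Delta_k$, take a sufficiently long Taylor polynomial of $\Delta(r_k\zeta)$, where $r_k\uparrow1$.

The matrices $C_k'=C_k+U(\Delta_k-KC_k)$ are stable, converge to $C$ in $H^2$, and satisfy $KC_k'=\Delta_k$. Apply Lemma 3 to $C_k'\Delta_k^{-1}$, use $\log\det X\le\operatorname{Tr}(X-I)$, and let $k\to\infty$:

$$
D^\infty\le\tfrac12\left(\|C\|_{L_2}^2-n_Y\right)-\log|\det\Delta(0)|.
$$

Finally, $\|C\|_{L_2}^2=\|\Delta\|_{L_2}^2+\|\Pi C\|_{L_2}^2\le n_Y+\|\Pi C\|_{L_2}^2$. ∎

Theorem 4 also uses the dimension-free form of Wolff's ideal theorem. See Treil (2007), Theorem 0.1 with $\varphi(s)=s^3$. The norm bound is given by estimate (1.3) in its proof.

**Lemma 5.** *There is an absolute constant $c_\ast$ with the following property. Let $f:\mathbb D\to\mathbb C^m$ and $\psi:\mathbb D\to\mathbb C$ be analytic, with $|\psi|\le\|f\|_2\le1$ on $\mathbb D$. Then $f^\top u=\psi^3$ for some analytic $u$ with $\|u\|_2\le c_\ast$ on $\mathbb D$.*

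### 5.2 Proof of Theorem 3

Set $t=\log(15\sqrt\kappa)$, and fix $0<r<1$. Define the scalar functions

$$
\phi(\xi)=\exp\left(-t\,\frac{1-r\xi}{1+r\xi}\right),\qquad\alpha(\xi)=\frac{\phi(\xi)-e^{-t}(1-\xi)}{\xi}.
$$

Since $\phi(0)=e^{-t}$, both are analytic on a neighborhood of $\bar{\mathbb D}$. On $\bar{\mathbb D}$ we have $|\phi|\le1$, and the maximum principle gives $|\alpha|\le1+2e^{-t}$. Each $G(\zeta)$ is a contraction, so von Neumann's inequality gives the same bounds for $\|\phi(G)\|_2$ and $\|\alpha(G)\|_2$.

Set

$$
C=EO\,\alpha(G)+e^{-t}U(I-G).
$$

Then $KC=G\alpha(G)+e^{-t}(I-G)=\phi(G)$. This is a contraction, and it is invertible because it is a matrix exponential. By (9) and Lemma 1,

$$
\|\Pi C\|_{L_2}\le\left(1+2e^{-t}+e^{-t}\sqrt\kappa\right)\sqrt{2I^\infty}\le\tfrac65\sqrt{2I^\infty}.
$$

We have $\det\phi(G(0))=\prod_i\phi(s_i)$. Applying Lemma 4 and letting $r\to1$ gives

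$$
D^\infty\le\frac{36}{25}I^\infty+\left(\log15+\frac12\log\kappa\right)\sum_i\frac{1-s_i}{1+s_i}.
$$

Since $\frac{1-s}{1+s}=\tanh\left(\frac12\log\frac1s\right)\le\frac12\log\frac1s$, the sum is at most $I^\infty/2$. Both upper bounds follow, because $\frac{36}{25}+\frac12\log15<3$.

For the converse, take model (1) with $\mu=(\kappa-1)^2/(4\kappa)$. Its PSD has the constant eigenvalues $1\pm\sqrt{\mu/(1+\mu)}$, whose ratio is $\kappa$. If $\kappa<6$, then $D^\infty/I^\infty\ge1>\frac14\log\kappa$. If $\kappa\ge6$, then $\mu>1$ and $e^2\mu\ge\frac{25e^2}{144}\kappa>\kappa$. In this case, Theorem 2 gives

$$
\lim_{\lambda\to1}\frac{D^\infty}{I^\infty}=\frac{1+\mu}{\mu}\left(\frac12+\frac14\log\mu\right)>\frac14\log\kappa.\qquad∎
$$

### 5.3 Proof of Theorem 4

*Lower bound.* Let $C$ be stable with $KC=I$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $1\le\det(KK^\star)\det(C^\star C)$ on $\bar{\mathbb D}$. So $\frac12\log\det(C^\star C)\ge\iota$.

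The left side is the logarithm of the norm of the analytic vector of maximal minors of $C$, so it is subharmonic. The Poisson integral of its boundary values therefore dominates $\iota$. Hence $\frac12\int\log\det(C^\star C)\ge\Lambda$. When $\mathbf z$ is absent, Lemma 3 gives $D^\infty\ge\Lambda$.

*Upper bound.* Let $h\ge\iota$ be harmonic. Since $\iota(\bar\zeta)=\iota(\zeta)$, averaging lets us assume that $h(\bar\zeta)=h(\zeta)$. Then there is a zero-free analytic function $\psi$ with real coefficients and $|\psi|=e^{-h}$.

As in Fuhrmann (1968), we pass to minors. For an $n_Y\times n_W$ matrix $X$, let $m(X)$ be its vector of maximal minors. Then $|\psi|\le e^{-\iota}=\|m(K)\|_2\le1$. Lemma 5 gives $u$ with $m(K)^\top u=\psi^3$. After averaging $u(\zeta)$ with $\overline{u(\bar\zeta)}$, its coefficients are real.

For a row vector $\ell$, let $K^{i,\ell}$ be $K$ with row $i$ replaced by $\ell$. Define the columns $V_i$ of an analytic matrix $V$ by $\ell V_i=m(K^{i,\ell})^\top u$ for all $\ell$. Taking $\ell$ to be the rows of $K$ gives $KV=\psi^3I$. Hadamard's inequality gives $\|m(K^{i,\ell})\|_2\le\|\ell\|_2$, and so $\|V\|_{L_\infty}\le c_\ast\sqrt{n_Y}$.

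Set $C=\psi^3EO+V(I-G)$, so that $KC=\psi^3I$. By Lemma 4 and (9),

$$
D^\infty\le(1+c_\ast\sqrt{n_Y})^2I^\infty+3n_Yh(0).
$$

Since $I^\infty=\iota(0)\le h(0)$, the result holds with $c_0=3+(1+c_\ast)^2$. ∎

## 6. Proof of Theorem 5

### 6.1 Uniform Convergence of Likelihood Ratios

Let $p_\Psi$ be the density of $\mathbf w[0:N]$ under the PSD $\Psi$, evaluated at the data. For $N\ge3$, set $L=\log N$. Let $\mathcal S_N$ consist of those $\Psi\in\mathcal P$ with $L^{-1}I\preceq\Psi\preceq LI$ and $\|\frac{d}{d\omega}\Psi(e^{j\omega})\|_2\le L$. These sets increase to $\mathcal P$.

**Lemma 6.** *Under each $\Phi\in\mathcal P$,*

$$
\sup_{\Psi\in\mathcal S_N}\left|\frac1N\log\frac{p_\Phi}{p_\Psi}-d(\Phi\|\Psi)\right|\to0\quad\text{in probability}.
$$

*Proof:* Let $\mathsf T(X)$ be the block Toeplitz matrix with symbol $X$ and $N$ block rows. Define

$$
\begin{aligned}
\boldsymbol\ell_N(\Psi)&=\tfrac1N\left(\log\det\mathsf T(\Psi)+\mathbf w[0:N]^\top\mathsf T(\Psi)^{-1}\mathbf w[0:N]\right),\\
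\ell(\Psi)&=\int\left(\log\det\Psi+\operatorname{Tr}(\Psi^{-1}\Phi)\right).
\end{aligned}
$$

It suffices to show that $\boldsymbol\ell_N-\ell\to0$ uniformly on $\mathcal S_N$, in probability.

First consider the mean. Let $\Psi_k$ be the Fourier coefficients of $\Psi\in\mathcal S_N$, and let $Y$ be bounded. The product $\mathsf T(\Psi)\mathsf T(Y)$ differs from $\mathsf T(\Psi Y)$ only by omitting intermediate indices outside $\{0,\dots,N-1\}$. With Parseval's identity, this gives

$$
\|\mathsf T(\Psi)\mathsf T(Y)-\mathsf T(\Psi Y)\|_F\le\Big(\sum_k|k|\,\|\Psi_k\|_F^2\Big)^{1/2}\|Y\|_{L_\infty}\le\sqrt{n_W}\,L\|Y\|_{L_\infty}.
$$

Take $Y=\Psi^{-1}X$, and use $\|\mathsf T(\Psi)^{-1}\|_F\le L\sqrt{Nn_W}$:

$$
\left|\frac1N\operatorname{Tr}\left(\mathsf T(\Psi)^{-1}\mathsf T(X)\right)-\int\operatorname{Tr}(\Psi^{-1}X)\right|\le\frac{n_WL^3\|X\|_{L_\infty}}{\sqrt N}. \tag{10}
$$

With $X=\Phi$, this controls the mean of the quadratic term. For the log-determinant, apply (10) to $I+s(\Psi-I)\in\mathcal S_N$ with $X=\Psi-I$, and integrate over $s\in[0,1]$. Thus $\mathbb E\boldsymbol\ell_N-\ell=O(L^4/\sqrt N)$ uniformly on $\mathcal S_N$.

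Now consider the fluctuations. The quadratic term is $1/N$ times a quadratic form in $Nn_W$ standard Gaussians, with spectral norm at most $c_{\max}L$. For $0<\epsilon\le1$, the Hanson–Wright inequality (Vershynin, 2018) gives

$$
\mathbb P_\Phi\left(|\boldsymbol\ell_N(\Psi)-\mathbb E\boldsymbol\ell_N(\Psi)|>\epsilon\right)\le2e^{-cN\epsilon^2/L^2},
$$

where $c>0$ depends only on $\Phi$.

Quantizing on a frequency grid shows that $\mathcal S_N$ has an $L^{-3}$-net in $L_\infty$ with $e^{O(L^5)}$ elements. A union bound gives uniform convergence on the net. On $\mathcal S_N$, the function $\boldsymbol\ell_N$ is Lipschitz with constant $n_WL+L^2\|\mathbf w[0:N]\|_2^2/N$, which is $O(L^2)$ in probability. The function $\ell$ is also $O(L^2)$-Lipschitz. So the convergence extends to all of $\mathcal S_N$. ∎

### 6.2 Proof of Theorem 5

(a) We use a mixture likelihood ratio, as in universal inference (Wasserman et al., 2020). Fix a sequence $\Phi_1,\Phi_2,\dots$ that is dense in $\mathcal P$ in the $L_\infty$ norm. Set

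$$
q=\sum_{i\ge1}2^{-i}p_{\Phi_i},\qquad\tilde{\mathbf D}=\inf_{\Psi\in\mathcal P_0\cap\mathcal S_N}\frac1N\log\frac q{p_\Psi}.
$$

The infimum is measurable, since it can be taken over a countable dense subset. Each $\Psi\in\mathcal P_0$ lies in $\mathcal S_N$ for large $N$. Markov's inequality then gives

$$
\mathbb P_\Psi(\tilde{\mathbf D}\ge r)\le\mathbb P_\Psi\left(q/p_\Psi\ge e^{Nr}\right)\le e^{-Nr}.
$$

Under $\Phi$, we have $\frac1N\log(q/p_\Phi)\to0$ in probability. The upper bound again follows from Markov's inequality. The lower bound follows from $q\ge2^{-i}p_{\Phi_i}$, Lemma 6, and $\inf_id(\Phi\|\Phi_i)=0$.

By Lemma 6, the difference between $\tilde{\mathbf D}$ and $\inf_{\Psi\in\mathcal P_0\cap\mathcal S_N}d(\Phi\|\Psi)$ now tends to zero in probability. This infimum decreases to $D^\infty(\Phi)$.

(b) This is the usual converse to Stein's lemma. Choose $\Psi\in\mathcal P_0$ and $r'$ with $d(\Phi\|\Psi)<r'<r$. Then

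$$
\mathbb P_\Phi(\mathcal A_N)\le\mathbb P_\Phi\left(p_\Phi>e^{Nr'}p_\Psi\right)+e^{Nr'}\mathbb P_\Psi(\mathcal A_N).
$$

The first term tends to zero by Lemma 6, and the second by hypothesis. ∎

## 7. Numerical Example

The table evaluates Theorem 2, in nats per sample, for model (2) with $a=2$.

| $\beta$ | $1$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ |
|---|---|---|---|---|
| $I^\infty$ | 0.828 | 0.695 | 0.693 | 0.693 |
| $D^\infty$ | 0.912 | 1.372 | 2.132 | 2.900 |

Here $\mathbf x$ is an unstable plant that is stabilized by feedback through $\mathbf y$. The DI rate settles at the stabilization cost $\log2$. The distance keeps growing, by about $\frac13\log10$ for each tenfold decrease in $\beta$.

## 8. Conclusion and Future Work

For stationary Gaussian sequences, the causally conditioned DI rate is the distance to noncausality exactly in the minimum-phase case. In general, it can understate that distance, and the optimal detection exponent, by a factor of $\frac14\log\kappa+O(1)$ and no more.

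Several questions remain open. The lower bound in Theorem 4 is proved only without conditioning, and we do not know whether the factor $n_Y$ in its upper bound is needed. The test in Theorem 5 attains the optimal exponent, but we have no efficient algorithm for computing it, and its false-alarm bound starts at a sample size that depends on the null model.
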